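# Lee Bounds with Stratum Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under differential attrition, pooled Lee bounds widen with the stratum effects that stratification is meant to remove, while trimming within small strata is invalid. This paper derives the sharp bounds on the always-observed average effect that use only response indicators and within-stratum outcome differences. These bounds do not depend on stratum fixed effects. We assume monotone selection, i.i.d. units within each stratum, and a finite second moment for within-stratum differences. Outcome levels, treatment effects, and response rates vary freely across strata. For matched pairs, each bound is the value of an explicit concave program in four scalars. For any stratum size and treatment share, the bounds have an exact dual representation, and they converge to conditional Lee bounds as both arms grow. No valid confidence bound improves on them uniformly over the fixed effects, and under a fourth-moment condition a uniformly valid confidence bound attains them asymptotically.

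## 1 Introduction

Experimenters stratify because outcomes differ across schools, clinics, villages, or families. When every outcome is observed, within-stratum comparisons remove these differences exactly, even if each stratum is a single pair. Attrition takes this protection away. The usual remedy, the trimming bounds of Lee (2009), pools outcomes across strata, so its width reflects the dispersion of the stratum effects. Trimming stratum by stratum would remove them, but it needs response rates and quantiles that a handful of units cannot reveal. Ferman, Siqueira, and Possebom (2026) document this difficulty and propose a pooled, reweighted bound, which again depends on outcome levels. What is missing is the counterpart, for bounds, of a regression with stratum fixed effects.

This paper supplies that counterpart in their label-based model, where units are i.i.d. within each stratum. We ask what response indicators and within-stratum differences reveal about the average effect $\Delta_{AO}$ among always-observed units. It is not obvious that they reveal anything. A lone respondent contributes no difference, a stratum's response rate may be arbitrarily low, and outcomes have no known support. Yet under monotone selection,

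$$
|\Delta_{AO}-\bar V|\le \sigma_V\sqrt{\pi_{11}/\bar s_0^{\,2}-1}.
$$

Here $\bar V$ and $\sigma_V$ are the mean and standard deviation of the treated-minus-control difference in complete pairs, $\pi_{11}$ is the share of complete pairs, and $\bar s_0$ is the control response rate. Good matching therefore limits the bias from nonignorable attrition, in addition to reducing sampling error.

Our main results give the best possible bounds of this kind whenever $\sigma_V$ is finite. For matched pairs, we obtain them explicitly (Theorem 1). They cap the differences in one tail, as trimming does, and penalize the other tail quadratically. For larger strata and heterogeneous shares, we prove an exact duality (Theorem 2), show convergence to conditional Lee bounds (Theorem 3), and give a simple valid bound that trims within-stratum residuals. Finally, we show that outcome levels cannot help a researcher who wants performance guaranteed over all fixed effects (Theorem 4).

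These results connect three literatures. The first concerns trimming bounds (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Lee, 2009). Semenova (2025) and Ji, Lei, and Spector (2023) tighten such bounds with covariates, and we borrow from the latter the use of dual solutions as estimating functions. Their gains come from learning conditional distributions across observations, which is not possible for a label that appears twice.

The second literature studies attrition in paired and stratified experiments. Fukumoto (2022) and Bai, Hsieh, Liu, and Tabord-Meehan (2024) examine the consequences of dropping incomplete pairs. Heß and Schmidt (2026) treat independent attrition. The closest work on bounds is Imai and Jiang (2018), whose target is the effect in pairs with two always-observed members. We keep Lee's target, which includes always-observed units whose partners are missing.

The third literature concerns fixed effects. Kyriazidou (1997) differences them out of a semiparametric selection model. Chernozhukov, Fernández-Val, Hahn, and Newey (2013), Pakel and Weidner (2023), and Lee and Weidner (2026) bound average effects from small groups with bounded outcomes. The last two use functions of the group's data that are valid for every value of the group's parameters, as we do. Our Cauchy–Schwarz step is familiar from sensitivity analysis (Chernozhukov, Cinelli, Newey, Sharma, and Syrgkanis, 2022; Huang and Pimentel, 2025). There the second moment of the unknown weights is governed by a sensitivity parameter. Here the sampling model bounds it.

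Section 2 describes the setting. Section 3 treats matched pairs, and Section 4 treats general strata. Section 5 establishes optimality for inference, and Section 6 concludes.

## 2 General Setting under Label-Based Stratification

There are $G$ strata, each with $T\ge1$ treated units and $C\ge1$ controls. Section 4 lets these numbers vary. Unit $i$ has potential outcomes $Y_i^*(d)$ and potential selection indicators $S_i(d)$, for $d\in\{0,1\}$. We observe the indicator $S_i$ for its assigned arm and, if $S_i=1$, the corresponding outcome $Y_i$.

**Assumption 1 (Label-based sampling).** *Each stratum has a law $P_g$ for $(S(0),S(1),Y^*(0),Y^*(1))$. These laws are i.i.d. draws from an unknown distribution $\Pi$. Given the laws, units are independent, with distribution $P_g$ in stratum $g$, and assignment is independent of the units. An arbitrary constant $\alpha_g$ is then added to both potential outcomes of every unit in stratum $g$.*

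Since $\Pi$ is unrestricted, this imposes no additive model. The constants $\alpha_g$ describe the changes in the data against which we want protection.

**Assumption 2 (Monotone selection).** *$S(1)\ge S(0)$ almost surely in every stratum.*

Write $E_P$ for expectation in a stratum with law $P$, and $E$ for expectation that also averages over $\Pi$. Let $s_d(P)=E_P[S(d)]$ and $\bar s_d=E[s_d(P)]$. The target is

$$
\Delta_{AO}=\frac{E[\nu(P)]}{\bar s_0},\qquad \nu(P)=E_P\big[(Y^*(1)-Y^*(0))\,S(0)\big].
$$

It does not depend on the $\alpha_g$.

Number the treated units $1,\dots,T$ and the controls $T+1,\dots,T+C$. The *within-stratum data* $R$ consist of all indicators $S_i$ and all differences $S_iS_j(Y_i-Y_j)$. This is exactly the information that is unchanged by adding a constant to the stratum's outcomes. For the first treated–control pair, define

$$
B=S_1S_{T+1},\qquad V=B\,(Y_1-Y_{T+1}).
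$$

**Assumption 3 (Moment regularity).** *$\bar s_0>0$ and $E[V^2]<\infty$.*

No moment condition is placed on outcome levels. The following identity underlies all our results.

**Lemma 1 (Latent weights).** *Let $w=S_1(0)S_{T+1}(0)/s_0(P)$, with $w=0$ if $s_0(P)=0$. Under Assumptions 1 and 2, $w=0$ when $B=0$. If $E_P[V^2]<\infty$, then*

$$
E_P[w]=s_0(P),\qquad E_P[w^2]=\mathbf 1\{s_0(P)>0\},\qquad E_P[wV]=\nu(P).
$$

**Proof.** The case $s_0=0$ is immediate. Otherwise, $w=1/s_0$ on an event of probability $s_0^2$, which gives the first two identities. If a difference of independent variables is square integrable, so is each variable. Thus the respondents' outcomes are integrable, and independence gives

$$
E_P[wV]=E_P[S(0)Y^*(1)]-E_P[S(0)Y^*(0)].\qquad\blacksquare
$$

A stratum with a low response rate yields few complete pairs, each carrying a large unknown weight. In the second moment, these two effects cancel exactly. In particular, $|\nu(P)|\le (E_P[V^2])^{1/2}$, so $\Delta_{AO}$ is well defined.

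The *fixed-effects identified set* collects the values of $\Delta_{AO}$ over all $\Pi$ that satisfy Assumption 2 and generate the observed law of $R$. Mixing two such distributions shows that it is an interval. We call its endpoints $\Delta^{LB}$ and $\Delta^{UB}$ the *fixed-effects Lee bounds*. Results for $\Delta^{UB}$ follow from those for $\Delta^{LB}$ by reversing the sign of the outcome.

A *score* is a continuous function $h(R)$ with $|h|\le K(1+V^2)$ for some constant $K$. It is *valid* if

$$
E_P[h]\le\nu(P)\quad\text{for every monotone }P\text{ with }E_P[V^2]<\infty. \tag{1}
$$

Every valid score gives the lower bound $E[h]/\bar s_0$. Because (1) holds stratum by stratum, it can also be averaged over a nonrandom array of stratum laws.

## 3 Fixed-Effects Lee Bounds under Matched-Pair Stratification

### 3.1 Setup: Matched Pairs

Let $T=C=1$. Write $\pi_{11},\pi_{10},\pi_{01},\pi_{00}$ for the probabilities that both units respond, only the treated unit responds, only the control responds, and neither responds. Then $\bar s_0=\pi_{11}+\pi_{01}$. Let $\mu$ be the distribution of $V$ on complete pairs, as a measure of total mass $\pi_{11}$. These objects describe the law of $R$.

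**Lemma 2 (Testable implications).** *A law of $R$ with $\pi_{11}>0$ is compatible with Assumptions 1 and 2 if and only if $\pi_{10}\ge\pi_{01}$ and $\pi_{01}^2\le\pi_{11}\pi_{00}$.*

**Proof.** See Appendix B.1. ∎

### 3.2 Partial Identification from Two Moments

Let $\bar V=E[V\mid B=1]$ and $\sigma_V^2=\operatorname{Var}(V\mid B=1)$.

**Proposition 1 (Mean–variance bounds).** *Under Assumptions 1–3,*

$$
|\Delta_{AO}-\bar V|\le\sigma_V\sqrt{\pi_{11}/\bar s_0^{\,2}-1}. \tag{2}
$$

*If $0<\pi_{01}^2<\pi_{11}\pi_{00}$, this interval is sharp given $\bar V$, $\sigma_V$, and the four response probabilities.*

**Proof.** By Lemma 1,

$$
\bar s_0(\Delta_{AO}-\bar V)=E\big[B\,(w-\bar s_0/\pi_{11})(V-\bar V)\big],
\qquad
E\big[B\,(w-\bar s_0/\pi_{11})^2\big]\le1-\bar s_0^{\,2}/\pi_{11}.
$$

The Cauchy–Schwarz inequality gives (2). Appendix B.1 proves sharpness. ∎

As an illustration, let $s_0=0.8$ and $s_1=0.9$ in every stratum, with response independent of outcomes and a constant treatment effect. Let outcomes be normal, with variance $\sigma^2$ within strata and $\omega^2$ between strata. The infeasible conditional Lee bounds have half-width about $0.21\sigma$, and pooled Lee bounds have half-width about $0.21\sqrt{\sigma^2+\omega^2}$. Interval (2) has half-width $0.5\sigma$ for every $\omega$. It improves on the pooled interval once the within-pair correlation exceeds about $0.82$, and the sharp bounds below are at least as narrow as (2).

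**Remark 1 (Selection without a common direction).** Without Assumption 2, use $S(0)S(1)$ in place of $S(0)$ in Lemma 1. The same proof gives (2) with $\bar s_0$ replaced by any positive lower bound on the always-observed share. One may use $\pi_{11}$ if each stratum is monotone in its own unknown direction, because $\min(s_0,s_1)\ge s_0s_1$. With no restriction on selection, one may use $\pi_{11}-\pi_{00}$ when it is positive. We do not claim sharpness in these cases.

### 3.3 Partial Identification and Sharpness

We now use the whole distribution of the differences. Write $x_+=\max(x,0)$. For $\theta=(\tau,\kappa,a,b)\in\Theta=\mathbb R^2\times(0,\infty)^2$, define

$$
\varphi_\theta(v)=\min\left\{\tau,\ \ v-\frac{(\kappa-v)_+^2}{4a},\ \ v-\frac{(\tau-b-v)_+^2}{4b}\right\}
$$

and

$$
h_\theta=\begin{cases}
\varphi_\theta(V)&\text{if both units respond},\\
\kappa+b&\text{if only the control responds},\\
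-b&\text{if only the treated unit responds},\\
-a&\text{if neither responds}.
\end{cases}
$$

**Theorem 1 (Sharp fixed-effects Lee bounds for pairs).** *Suppose Assumptions 1–3 hold and $T=C=1$. Each $h_\theta$ is valid and is concave in $\theta$. For every valid score $h$ and every $\varepsilon>0$, some $\theta\in\Theta$ satisfies $h-\varepsilon\le h_\theta$. Moreover,*

$$
\Delta^{LB}=\frac1{\bar s_0}\,\sup_{\theta\in\Theta}\left\{\int\varphi_\theta\,d\mu+\kappa\,\pi_{01}-b\,(\pi_{10}-\pi_{01})-a\,\pi_{00}\right\}. \tag{3}
$$

**Proof.** See Appendix B.2. ∎

The cap at $\tau$ plays the role of Lee's trimming, since the largest differences may involve treated units observed only because of treatment. The quadratic terms have no analogue in Lee's formula. They allow the smallest differences to come from strata with low response, where one complete pair stands for many always-observed units. The first covers strata with no differential attrition. The second covers strata in which every treated unit responds. The proof shows that no other strata need to be checked.

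Pooled Lee bounds need only a first moment. The next result shows that the second moment in Assumption 3 cannot be relaxed.

**Proposition 2 (Necessity of a second moment).** *Consider a law of $R$ for pairs with $\pi_{10}\ge\pi_{01}$, $0<\pi_{01}^2<\pi_{11}\pi_{00}$, and $E|V|<\infty$. If $E[V^2\mathbf 1\{V<0\}]=\infty$, then models satisfying Assumptions 1 and 2 generate this law with arbitrarily negative values of $\Delta_{AO}$.*

**Proof.** See Appendix B.1. ∎

**Remark 2 (Dependence within pairs).** Independence within strata is also essential. Suppose the two units may be arbitrarily dependent and $\pi_{01}>0$. The law of $R$ can then be reproduced with two always-observed units in a share $\pi_{11}$ of pairs, two units observed only under treatment in a share $\pi_{10}-\pi_{01}$, and two never-observed units in a share $\pi_{00}$. The remaining share $2\pi_{01}$ has one always-observed and one never-observed unit. These last pairs never yield a difference, so their treatment effect is arbitrary, and so is $\Delta_{AO}$. Randomization alone therefore gives no finite bound based on $R$.

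### 3.4 Asymptotic Distribution and Variance

Let $\hat s_0$ be the sample response rate of controls, and let

$$
\hat\Delta^{LB}=\frac1{\hat s_0}\,\sup_{\theta\in\Theta}\frac1G\sum_{g=1}^Gh_\theta(R_g).
$$

The value of this estimator is the same for every choice of the fixed effects.

**Proposition 3 (Asymptotics for pairs).** *In the setting of Theorem 1, suppose $E[V^4]<\infty$, $\pi_{10}>\pi_{01}>0$, and $\pi_{01}^2<\pi_{11}\pi_{00}$. Suppose also that $\mu$ has no atoms and that its support is unbounded below. Then (3) has a unique maximizer $\theta_0$, and*

$$
\sqrt G\,(\hat\Delta^{LB}-\Delta^{LB})\xrightarrow{d}\mathcal N\!\left(0,\ \operatorname{Var}\big(h_{\theta_0}(R)-\Delta^{LB}S_2\big)/\bar s_0^{\,2}\right).
$$

*The plug-in estimator of this variance is consistent.*

**Proof.** See Appendix B.3. ∎

## 4 Fixed-Effects Lee Bounds under Heterogeneous-Shares Stratification

### 4.1 Partial Identification for Arbitrary Strata

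We first keep $(T,C)$ fixed but arbitrary, and then let it vary across strata.

**Theorem 2 (Sharpness and duality).** *Under Assumptions 1–3, for any $T,C\ge1$, the fixed-effects identified set is a compact interval, and*

$$
\Delta^{LB}=\frac1{\bar s_0}\sup\{E[h]:h\text{ is a valid score}\}.
$$

**Proof.** See Appendix A.2. ∎

Let $\nu^{LB}(P)$ be the smallest value of $\nu$ among monotone laws with the same two arm-specific distributions as $P$. It is attained by declaring the lowest fraction $s_0/s_1$ of treated respondents to be always observed (Lee, 2009). The conditional Lee lower bound is $E[\nu^{LB}(P)]/\bar s_0$. It is what an analyst would report if each stratum's two distributions were known.

**Theorem 3 (Convergence to conditional Lee bounds).** *Fix $\Pi$ satisfying Assumptions 1–3. Then $\Delta^{LB}$ is nondecreasing in $T$ and in $C$, and it converges to $E[\nu^{LB}(P)]/\bar s_0$ as $\min(T,C)\to\infty$.*

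**Proof.** See Appendix A.3. ∎

Now let $(T_g,C_g)$ take finitely many values and be drawn jointly with $P_g$, so that sizes and shares may be related to outcomes and response. With $N_g=T_g+C_g$, the unit-weighted target is $E[N_g\nu(P_g)]/E[N_gs_0(P_g)]$. It averages the targets for the different values of $(T_g,C_g)$. Each weight is proportional to the probability of that value, times its stratum size, times its control response rate.

These weights are identified, and the model does not link the conditional distributions of $P_g$ across values of $(T_g,C_g)$. Hence the sharp bounds under heterogeneous shares are the same weighted averages of the bounds in Theorem 2.

### 4.2 Global Trimming of Within-Stratum Residuals

Theorem 2 does not give a closed form beyond pairs. Bounds (2) and (3) remain valid when computed from the treated–control pairs inside larger strata. The following bound, which is not sharp in general, makes better use of several controls.

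Let $J$ be the number of responding controls in a stratum, and let $\tilde B=S_1\mathbf 1\{J\ge1\}$. When $\tilde B=1$, let $\tilde V$ be $Y_1$ minus the mean outcome of the responding controls. Otherwise set $\tilde V=0$.

**Proposition 4 (Residual trimming).** *Under Assumptions 1–3, for every $\tau\in\mathbb R$,*

$$
\bar s_0\,\Delta_{AO}\ \ge\ \tau\bar s_0-E\big[\tilde B(\tau-\tilde V)_+\big]-\left\{\frac{\Pr(J=0)}{C}\,E\big[\tilde B(\tau-\tilde V)_+^2\big]\right\}^{1/2}.
$$

**Proof.** In a stratum with $s_0>0$, put $u=(1-s_0)^C$ and $\tilde w=S_1(0)\mathbf 1\{J\ge1\}/(1-u)$. Put $\tilde w=0$ if $s_0=0$. As in Lemma 1, $E_P[\tilde w]=s_0$ and $E_P[\tilde w\tilde V]=\nu(P)$. Therefore

$$
\nu(P)\ge\tau s_0-E_P[\tilde w(\tau-\tilde V)_+].
$$

We have $\tilde w\le\tilde B+u\tilde w$. Since $1-u\ge Cs_0u$, we also have $E_P[(u\tilde w)^2]=s_0u^2/(1-u)\le u/C$. Average over strata, use $E[u]=\Pr(J=0)$, and apply Cauchy–Schwarz to the term containing $u\tilde w$. ∎

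The first two terms are the variational form of a trimmed mean (Rockafellar and Uryasev, 2000), applied to residuals with one global threshold. The last term corrects for strata with no responding control. If control response rates are bounded away from zero, $\Pr(J=0)$ decays geometrically in $C$.

## 5 Inference under Arbitrary Fixed Effects

The statistic $R$ discards outcome levels, including all outcomes of lone respondents. We now show that no procedure can gain from this information uniformly over the fixed effects.

Fix $T$, $C$, and $M<\infty$. Let $\mathcal M$ contain the distributions $\Pi$ that satisfy Assumption 2 with $E[V^4]\le M$ and $\bar s_0\ge1/M$. Write $\Pr_{\Pi,\alpha}$ for probability under Assumption 1 with $\alpha=(\alpha_1,\dots,\alpha_G)$.

**Theorem 4 (Optimality of fixed-effects Lee bounds).**

*(a) Fix $G$ and $\gamma\in(0,1)$. Let $L$ be any statistic of the full data such that $\Pr_{\Pi,\alpha}(L\le\Delta_{AO}(\Pi))\ge1-\gamma$ for all $\Pi\in\mathcal M$ and all $\alpha$. Then, for every $\Pi\in\mathcal M$,*

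$$
\inf_{\alpha\in\mathbb R^G}\Pr\nolimits_{\Pi,\alpha}\big(L>\Delta^{LB}(\Pi)\big)\le\gamma.
$$

*(b) There are statistics $L_G$, depending only on $R_1,\dots,R_G$, such that*

$$
\inf_{\Pi\in\mathcal M}\inf_\alpha\Pr\nolimits_{\Pi,\alpha}\big(L_G\le\Delta^{LB}(\Pi)\big)\to1
$$

*and $L_G\xrightarrow{p}\Delta^{LB}(\Pi)$ for every $\Pi\in\mathcal M$.*

**Proof.** See Appendix C. ∎

Part (a) uses the averaging argument behind the Hunt–Stein theorem (Lehmann and Romano, 2005, Chapter 8). It holds at every sample size and for every $\Pi\in\mathcal M$. It concerns the least favorable fixed effects, so pooled bounds can still be narrower when stratum effects are small. Part (b) is an existence result for general strata. For pairs, Proposition 3 provides a practical procedure.

## 6 Conclusion

Stratum fixed effects can be removed from Lee bounds, even when every stratum is a pair. Under monotone selection, independence within strata, and a finite second moment, the resulting interval is finite and its width depends only on response patterns and within-stratum differences. It is also the best interval that can be guaranteed over all fixed effects.

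In practice, researchers with matched pairs can report (2) from summary statistics, or compute (3) for sharp bounds. With larger strata, they can trim residuals as in Proposition 4. Any of these intervals may be intersected with valid pooled bounds, although we do not claim that the intersection is sharp for the full data. An efficient algorithm for the sharp bounds in larger strata remains open.

# Appendix

## A Proofs for Arbitrary Strata

### A.1 Auxiliary Lemma

Record $Y^*(d)$ as zero when $S(d)=0$. Monotone unit types then form a closed subset of $\mathbb R^4$, and stratum laws form a Polish space under weak convergence. With $N=T+C$, regard $R$ as an element of $\{0,1\}^N\times\mathbb R^{N(N-1)/2}$. In this subsection we also allow $T=C=\infty$, with the product topology.

For $k\ge0$, let $V^{(k)}$ be $V$ clipped to $[-k,k]$, and let $\nu_k(P)=E_P[wV^{(k)}]$. Lemma 1 gives, for every $\lambda>0$,

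$$
|\nu(P)-\nu_k(P)|\le\big\{E_P(|V|-k)_+^2\big\}^{1/2}\le\frac1{4\lambda}+\lambda E_P(|V|-k)_+^2. \tag{A.1}
$$

**Lemma A.1 (Compactness).** *Suppose the laws of $R$ under $\Pi_n$ converge weakly to $Q$. Then there are a subsequence and a distribution $\Pi_*$ generating $Q$ such that, along the subsequence, $E_{\Pi_n}[\nu_k]\to E_{\Pi_*}[\nu_k]$ for every $k$.*

**Proof.** Let $Q_P^+$ be the law of $(R,S_1(0))$ in a stratum with law $P$. The map $P\mapsto Q_P^+$ is continuous and is unchanged by a common translation of the outcomes.

We first show that its range $\mathcal K$ is closed. Suppose $Q_{P_n}^+$ converges. Then the response rates converge, say to $s_0\le s_1$.

*Case $s_0>0$.* The laws of $V$ given $B=1$ are tight. Translate $P_n$ so that responding controls have median zero. By independence,

$$
\Pr(|Y_1|>t\mid S_1=1)\le2\Pr(|V|>t\mid B=1).
$$

Thus the treated respondents' outcomes are tight. So are the controls' outcomes, which equal $Y_1-V$ on complete pairs. The translated laws $P_n$ are therefore tight, and any limit point generates the limit of $Q_{P_n}^+$.

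*Case $s_0=0$.* Modify $P_n$ by setting $S(0)=0$. Each finite-dimensional marginal of $Q_{P_n}^+$ changes by $o(1)$ in total variation. If $s_1=0$, the limit is generated by a stratum in which nobody responds. If $T=1$, no difference is observed, and the limit is generated by any law with response rates $(0,s_1)$. If $s_1>0$ and $T\ge2$, center the treated respondents at their median and repeat the preceding tightness argument with two treated units.

Hence $\mathcal K$ is closed. Let $\Gamma_n$ be the distribution of $Q_P^+$ under $\Pi_n$. The mean measures of the $\Gamma_n$ are tight. Given $\varepsilon>0$, choose compact sets $K_j$ whose complements have mean mass at most $\varepsilon4^{-j}$ for all $n$. By Markov's inequality, with $\Gamma_n$-probability at least $1-\varepsilon$, the random measure puts mass at most $2^{-j}$ outside $K_j$ for every $j\ge1$. Prokhorov's theorem shows that $(\Gamma_n)$ is tight.

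A subsequence thus converges to some $\Gamma$ on $\mathcal K$, whose mean measure has $R$-marginal $Q$. A continuous surjection between Polish spaces maps the Borel probability measures on the first space onto those on the second (Bogachev, 2007, Theorem 9.1.5). So $\Gamma$ is induced by some $\Pi_*$.

Finally, $\nu_k(P)=E_P[S_1(0)V^{(k)}]/s_0(P)$ when $s_0(P)>0$, and $|\nu_k(P)|\le k\,s_0(P)$ always. Hence $\nu_k$ is a bounded continuous function of $Q_P^+$, and its expectations converge. ∎

If all the $\Pi_n$ give $V$ the same square-integrable law, the first inequality in (A.1) is uniformly small on average as $k\to\infty$. In that case the lemma also gives

$$
E_{\Pi_n}[\nu]\to E_{\Pi_*}[\nu]. \tag{A.2}
$$

### A.2 Proof of Theorem 2

Let $Q$ be the observed law of $R$. Lemma 1 shows that the identified set is bounded. Applying (A.2) to distributions that generate $Q$ and approach an endpoint shows that the endpoint is attained. The inequality $E[h]\le\bar s_0\Delta^{LB}$ for valid scores follows from (1). It remains to prove the reverse inequality for the supremum.

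Fix $\lambda>0$. For a law $Q'$ with $E_{Q'}[V^2]<\infty$, define

$$
\Psi(Q')=\inf\{E_{\Pi'}[\nu]:\Pi'\text{ generates }Q'\}+\lambda E_{Q'}[V^2].
$$

Set $\Psi=+\infty$ when no such $\Pi'$ exists, and on all other finite signed measures. The function $\Psi$ is convex. By (A.1) with $k=0$, it is bounded below by $-1/(4\lambda)$.

Let $Q_n\to Q$ weakly, with $\Psi(Q_n)$ finite. Pass to a subsequence attaining the lower limit of $\Psi(Q_n)$. Choose $\Pi_n$ within $1/n$ of the infimum defining $\Psi(Q_n)$, and apply Lemma A.1. By (A.1),

$$
\Psi(Q_n)+\frac1n\ \ge\ E_{\Pi_n}[\nu_k]+\lambda E_{Q_n}\big[V^2-(|V|-k)_+^2\big]-\frac1{4\lambda}.
$$

The second integrand is continuous and nonnegative, so its expectation is lower semicontinuous. Let $n\to\infty$ and then $k\to\infty$, using $E_Q[V^2]<\infty$. This yields

$$
\liminf_n\Psi(Q_n)\ \ge\ E_{\Pi_*}[\nu]+\lambda E_Q[V^2]-\frac1{4\lambda}\ \ge\ \Psi(Q)-\frac1{4\lambda}.
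$$

On a locally convex space, the lower semicontinuous envelope of a convex function that is bounded below equals the supremum of its continuous affine minorants (Ekeland and Témam, 1976, Chapter I). We apply this to finite signed measures paired with bounded continuous functions. The probability measures form a closed metrizable subset, so sequences suffice to compute the envelope.

There is therefore a bounded continuous $f$ such that $E_{Q'}[f]\le\Psi(Q')$ for all probability measures $Q'$, and $E_Q[f]\ge\Psi(Q)-1/(2\lambda)$. Taking $Q'$ to be the law generated by a single stratum law $P$ shows that $h=f-\lambda V^2$ is valid. It satisfies

$$
E_Q[h]\ge\bar s_0\Delta^{LB}-\frac1{2\lambda}.
$$

Letting $\lambda\to\infty$ completes the proof. ∎

### A.3 Proof of Theorem 3

The data $R$ for a larger stratum contain the data for a smaller one, which gives monotonicity. Replacing each $P$ by the law that attains $\nu^{LB}(P)$ preserves the law of the data. Hence $\bar s_0\Delta^{LB}\le E[\nu^{LB}(P)]$ for every design.

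Let $\Pi_n$ attain $\Delta^{LB}$ for $T=C=n$, and consider the infinite design $T=C=\infty$. Every finite-dimensional marginal of $R$ under $\Pi_n$ eventually equals the corresponding marginal under $\Pi$. By Lemma A.1 and (A.2), some $\Pi_*$ generates the same infinite-design law as $\Pi$, and along a subsequence

$$
E_{\Pi_n}[\nu]\to E_{\Pi_*}[\nu]\ge E_{\Pi_*}[\nu^{LB}].
$$

By the strong law and the Glivenko–Cantelli theorem, the infinite vector $R$ almost surely determines $s_0(P)$ and $s_1(P)$. When $s_0(P)>0$, it also determines both respondent distributions up to a common translation. It thus determines $\nu^{LB}(P)$, which is translation invariant and vanishes when $s_0(P)=0$. Consequently $E_{\Pi_*}[\nu^{LB}]=E_\Pi[\nu^{LB}]$. Monotonicity gives the stated limit. ∎

## B Proofs for Matched Pairs

### B.1 Proofs of Lemma 2 and Propositions 1 and 2

**Lemma 2.** Monotonicity gives $\pi_{10}-\pi_{01}=E[s_1-s_0]\ge0$. It also gives

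$$
\pi_{01}=E[s_0(1-s_1)]\le E\sqrt{s_0s_1(1-s_0)(1-s_1)}\le\sqrt{\pi_{11}\pi_{00}}.
$$

For the converse, take any function $z(v)\ge0$ with $\int z\,d\mu=\pi_{01}$ and $\int z^2d\mu\le\pi_{00}$. Form $\Pi$ from three kinds of strata:

- With mass $(1+z(v))^2\mu(dv)$, use strata with $s_0=s_1=1/(1+z(v))$, $Y^*(0)=0$, and $Y^*(1)=v$.
- With mass $\pi_{10}-\pi_{01}$, use strata with $(s_0,s_1)=(0,1)$.
- With mass $\pi_{00}-\int z^2d\mu$, use strata with $(s_0,s_1)=(0,0)$.

This reproduces $\mu$ and all four response probabilities. The constant $z=\pi_{01}/\pi_{11}$ is admissible, which proves the lemma. ∎

**Proposition 2.** For bounded $z$, the construction above has $E[\nu]=\int(1+z(v))\,v\,\mu(dv)$. Let $\varepsilon=\pi_{00}-\pi_{01}^2/\pi_{11}>0$ and $I_n=\int_{[-n,0)}v^2d\mu$, so that $I_n\to\infty$. Put

$$
c_n=\sqrt{\varepsilon/I_n},\qquad \beta_n=c_n\int_{[-n,0)}|v|\,d\mu,\qquad z_n(v)=\frac{\pi_{01}-\beta_n}{\pi_{11}}+c_n|v|\,\mathbf 1\{-n\le v<0\}.
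$$

Since $\beta_n\to0$, we have $z_n\ge0$ for large $n$. Also $\int z_n\,d\mu=\pi_{01}$ and

$$
\int z_n^2\,d\mu=(\pi_{01}^2-\beta_n^2)/\pi_{11}+\varepsilon\le\pi_{00}.
$$

The resulting models have $E[\nu]=O(1)-\sqrt{\varepsilon I_n}\to-\infty$. ∎

**Sharpness in Proposition 1.** Let $x=\pi_{11}-\pi_{01}^2/\pi_{00}>0$ and $\delta=\pi_{10}-\pi_{01}$. Give mass $(\pi_{01}+\pi_{00})^2/\pi_{00}$ to strata with $s_0=s_1=\pi_{01}/(\pi_{01}+\pi_{00})$. Give mass $x+\delta$ to strata with $s_1=1$ and $s_0=x/(x+\delta)$. This reproduces the four response probabilities. Every stratum has $s_0>0$, so $E[w^2]=1$. Set

$$
Y^*(0)=0,\qquad Y^*(1)=\bar V+t\,\big(S(0)/s_0-\bar s_0/\pi_{11}\big).
$$

On complete pairs, $V-\bar V=t(w-\bar s_0/\pi_{11})$, so Cauchy–Schwarz holds with equality. Because $\pi_{11}-\bar s_0^{\,2}=\pi_{11}(\delta+\pi_{00})-\pi_{01}^2>0$, we can choose $t$ of either sign to match $\sigma_V$. These choices attain the endpoints of (2), and their mixtures attain the interior. ∎

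### B.2 Proof of Theorem 1

The second and third entries in the definition of $\varphi_\theta(v)$ equal, respectively,

$$
\inf_{z\ge0}\{(1+z)v-z\kappa+az^2\}\quad\text{and}\quad\inf_{z\ge0}\{(1+z)v-z\tau+bz(1+z)\}. \tag{B.1}
$$

Thus $\varphi_\theta(v)$ is jointly concave in $(\theta,v)$. Each $h_\theta$ is continuous and has at most quadratic growth.

**Validity.** If $s_0=0$, then $E_P[h_\theta]=-bs_1-a(1-s_1)\le0=\nu(P)$. Suppose $s_0>0$, and put $z=(1-s_0)/s_0$. A complete pair has two always-observed units with probability $s_0^2$. Let $V_A$ have the law of its difference in that case, so that $\nu(P)=s_0E[V_A]$.

The other complete pairs have probability $s_0(s_1-s_0)$, and their score is at most $\tau$. Hence $E_P[h_\theta]\le E[H(V_A,s_1)]$, where

$$
H(v,s)=s_0^2\varphi_\theta(v)+s_0(s-s_0)\tau+(\kappa+b)s_0(1-s)-b(1-s_0)s-a(1-s_0)(1-s).
$$

This function is affine in $s$. At the endpoints of $[s_0,1]$,

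$$
H(v,s_0)=s_0^2\{\varphi_\theta(v)+z\kappa-az^2\},\qquad H(v,1)=s_0^2\{\varphi_\theta(v)+z\tau-bz(1+z)\}.
$$

By (B.1), both are at most $s_0^2(1+z)v=s_0v$. Therefore $E_P[h_\theta]\le s_0E[V_A]=\nu(P)$.

**Domination.** Let $h$ be valid. Write $\varphi(v)$ for the value of $h-\varepsilon$ on a complete pair, and $h_{10},h_{01},h_{00}$ for its values on the other response patterns. Applying (1) to strata with $(s_0,s_1)=(0,0)$ and $(0,1)$ shows that $a:=-h_{00}>0$ and $b:=-h_{10}>0$. Put $\kappa=h_{01}+h_{10}$.

Now take a stratum with $s_0=1/(1+z)$ in which always-observed units have $Y^*(0)=0$ and $Y^*(1)=v$. If $s_1=s_0$, dividing (1) by $s_0^2$ gives

$$
\varphi(v)\le(1+z)v-z\kappa+az^2.
$$

If instead $s_1=1$ and the remaining units have $Y^*(1)=v'$, it gives

$$
\varphi(v)+z\varphi(v')\le(1+z)v+bz(1+z).
$$

Taking $z=1$ shows that $\tau:=\sup_{v'}\varphi(v')$ is finite. Take the supremum over $v'$ in the last display, and then the infimum over $z$ in both displays. By (B.1), $\varphi\le\varphi_\theta$ for $\theta=(\tau,\kappa,a,b)$. The two scores agree on the other three response patterns, so $h-\varepsilon\le h_\theta$.

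The expression in braces in (3) is $E[h_\theta]$. Validity, domination, and Theorem 2 now give (3). ∎

### B.3 Proof of Proposition 3

Let $F(\theta)=E[h_\theta]$. On compact subsets of $\Theta$, $h_\theta$ is Lipschitz in $\theta$ with a constant of the form $K(1+V^2)$.

**Existence.** Adding the same constant to the complete-pair differences, to $\tau$, and to $\kappa$ changes $F$ by a constant. We may therefore assume $\bar V=0$. Jensen's inequality gives

$$
F(\theta)\le F_0(\theta):=\pi_{11}\varphi_\theta(0)+\kappa\pi_{01}-b(\pi_{10}-\pi_{01})-a\pi_{00}.
$$

Extend $F_0$ to $a,b\ge0$ through (B.1). It is upper semicontinuous and positively homogeneous. Choosing $z=\pi_{01}/\pi_{11}$ in the first infimum gives

$$
F_0(\theta)\le-a(\pi_{00}-\pi_{01}^2/\pi_{11})-b(\pi_{10}-\pi_{01}),
$$

which is negative unless $a=b=0$. When $a=b=0$, either $F_0=-\infty$, or $\tau,\kappa\le0$ and $F_0=\pi_{11}\tau+\pi_{01}\kappa$. Thus $F_0<0$ away from the origin, and $F(\theta)\le-c\|\theta\|$ for some $c>0$.

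Since $\mu$ has support unbounded below, $F\to-\infty$ when $a$ or $b$ tends to zero with $\theta$ bounded. A maximizer therefore exists in $\Theta$.

**Uniqueness.** Let $\theta$ and $\theta'$ be maximizers, with midpoint $\bar\theta$. By concavity, $\varphi_{\bar\theta}=(\varphi_\theta+\varphi_{\theta'})/2$ holds $\mu$-almost everywhere.

Consider the values $v<\bar\kappa$ at which the second entry attains the minimum defining $\varphi_{\bar\theta}(v)$. They have positive measure, since otherwise the right derivative of $F$ in $\kappa$ at $\bar\theta$ would be $\pi_{01}>0$. For almost every such $v$, the second entry is concave along the segment, lies above $\varphi$, and equals it at the midpoint. It is therefore affine along the segment, which forces

$$
(\kappa-v)/a=(\kappa'-v)/a'.
$$

Because $\mu$ has no atoms, this holds at two distinct values of $v$. Hence $(\kappa,a)=(\kappa',a')$.

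Likewise, the third entry attains the minimum on a subset of $\{v<\bar\tau-\bar b\}$ of positive measure. Otherwise, decreasing $b$ would raise $F$ at rate $\pi_{10}-\pi_{01}>0$. The same argument gives $(\tau,b)=(\tau',b')$.

**Limit distribution.** The scores indexed by a compact neighborhood of $\theta_0$ form a Lipschitz parametric class with a square-integrable envelope, so the class is Donsker (van der Vaart, 1998, Example 19.7). Let $\hat F$ be the sample objective. By concavity and uniform convergence on this neighborhood, a maximizer $\hat\theta$ exists with probability tending to one, and $\hat\theta\xrightarrow{p}\theta_0$. Stochastic equicontinuity gives

$$
0\le\hat F(\hat\theta)-\hat F(\theta_0)\le(\hat F-F)(\hat\theta)-(\hat F-F)(\theta_0)=o_p(G^{-1/2}).
$$

The central limit theorem and the delta method for $\hat F(\theta_0)/\hat s_0$ yield the stated limit. Consistency of the variance estimator follows from the Lipschitz bound and $E[V^4]<\infty$. ∎

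## C Proof of Theorem 4

**Part (a).** By Theorem 2, some $\Pi_*$ generates the same law of $R$ as $\Pi$ and has $\Delta_{AO}(\Pi_*)=\Delta^{LB}(\Pi)$. Membership in $\mathcal M$ depends only on that law, so $\Pi_*\in\mathcal M$.

Let $\ell_g$ be the outcome of the first respondent in stratum $g$ before $\alpha_g$ is added, with $\ell_g=0$ if nobody responds. The full data of the stratum are a function of $(R_g,\ell_g+\alpha_g)$. Couple the two models so that they produce the same $R_g$, with levels $\ell_g$ and $\ell_g^*$.

Draw the $\alpha_g$ independently and uniformly from $[-A,A]$. The total variation distance between the two resulting laws of the full data is at most

$$
G\,E\min\{1,\ |\ell_1-\ell_1^*|/(2A)\},
$$

which tends to zero as $A\to\infty$. Under $\Pi_*$, the event $L>\Delta^{LB}(\Pi)$ has probability at most $\gamma$ for every $\alpha$. Its probability under $\Pi$, averaged over $\alpha$, is therefore at most $\gamma+o(1)$. The infimum over $\alpha$ is at most $\gamma$.

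**Part (b).** Let $\mathcal F$ be the countable class of finite maxima of functions

$$
R\mapsto\max\{-m,\ c-j\|R-x\|\},
$$

where $m$ and $j$ are positive integers, $c$ is rational, and $x$ has rational coordinates. Every bounded continuous function is an increasing pointwise limit of members of $\mathcal F$. Lowering a score preserves validity. The proof of Theorem 2 therefore shows that the valid scores of the form $f-\lambda V^2$, with $f\in\mathcal F$ and $\lambda\in\mathbb N$, give the supremum in that theorem for every $\Pi$.

Enumerate these scores as $h_1,h_2,\dots$, with $|h_k|\le K_k(1+V^2)$ and $K_k\ge1$. For pairs, one may instead enumerate the $h_\theta$ with rational $\theta$. Let $k_G$ be the largest $k$ such that $\sum_{j\le k}K_j^2\le G^{1/4}$, so that $k_G\to\infty$. Define

$$
L_G=\max_{k\le k_G}\frac{G^{-1}\sum_gh_k(R_g)}{\hat s_0}-G^{-1/4},
$$

where $\hat s_0=G^{-1}\sum_g S_{T+1,g}$. Set $L_G=-\infty$ if $\hat s_0=0$ or if no such $k$ exists.

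Chebyshev's inequality, applied to the numerator and denominator, shows that the $k$th ratio differs from $E[h_k]/\bar s_0$ by more than $G^{-1/4}$ with probability at most $c_MK_k^2G^{-1/2}$. The constant $c_M$ depends only on $M$. By a union bound, with probability at least $1-c_MG^{-1/4}$,

$$
\max_{k\le k_G}\frac{E[h_k]}{\bar s_0}-2G^{-1/4}\ \le\ L_G\ \le\ \Delta^{LB}(\Pi).
$$

This holds uniformly over $\mathcal M$ and does not involve $\alpha$. For each $\Pi$, the left side converges to $\Delta^{LB}(\Pi)$. ∎

## References

Bai, Y., M. H. Hsieh, J. Liu, and M. Tabord-Meehan (2024). Revisiting the analysis of matched-pair and stratified experiments in the presence of attrition. *Journal of Applied Econometrics* 39, 256–268.

Bogachev, V. I. (2007). *Measure Theory*, Volume II. Springer.

Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma, and V. Syrgkanis (2022). Long story short: Omitted variable bias in causal machine learning. NBER Working Paper 30302.

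Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Ekeland, I. and R. Témam (1976). *Convex Analysis and Variational Problems*. North-Holland.

Ferman, B., D. Siqueira, and V. Possebom (2026). Partial identification under stratified randomization. arXiv:2601.12566.

Fukumoto, K. (2022). Nonignorable attrition in pairwise randomized experiments. *Political Analysis* 30, 132–141.

Heß, S. and P. W. Schmidt (2026). Don't drop the singletons: Efficient inference for pairwise experiments with independent attrition. arXiv:2608.18973.

Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63, 281–302.

Huang, M. and S. D. Pimentel (2025). Variance-based sensitivity analysis for weighting estimators results in more informative bounds. *Biometrika* 112.

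Imai, K. and Z. Jiang (2018). A sensitivity analysis for missing outcomes due to truncation by death under the matched-pairs design. *Statistics in Medicine* 37, 2907–2922.

Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kyriazidou, E. (1997). Estimation of a panel data sample selection model. *Econometrica* 65, 1335–1364.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

Lee, S. and M. Weidner (2026). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, May 2026 version.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses*, third edition. Springer.

Pakel, C. and M. Weidner (2023). Bounds on average effects in discrete choice panel data models. Working paper.

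Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.

Semenova, V. (2025). Generalized Lee bounds. *Journal of Econometrics*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, J. L. and D. B. Rubin (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics* 28, 353–368.
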